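\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ub}{\overline{u}}
\newcommand{\ul}{\underline{u}}
\newcommand{\fe}{f_{\mathrm{ev}}}
\newcommand{\fo}{f_{\mathrm{od}}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

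\begin{document}

\title[Few labels and the cluster assumption]{Few labels and the cluster assumption for local learning schemes on symmetrized $k$-NN graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how far the density dependence of semi-supervised learning on symmetrized $k$-nearest neighbor ($k$-NN) graphs can be improved by changing the algorithm. Flores, Calder and Lerman showed that $p$-Laplacian learning on these graphs stays sensitive to the data density as $p\to\infty$. For $p>d$, however, this sensitivity pushes label transitions into dense regions, against the cluster assumption. We consider all \emph{local schemes}: monotone, Lipschitz, affine invariant equations with a nondegenerate continuum limit, in which a vertex sees only the distribution of the values and normalized distances of its neighbors. We work with smooth positive densities on flat tori of dimension $d\geq2$, and with $\sqrt n\log n\leq k\ll n$.

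In the first part we prove a lower bound. Suppose that the symmetrization is differentiable, like the geometric mean, or that the scheme is differentiable, like the graph $p$-Laplacians. Then either the scheme is ill-posed with finitely many labels, or there are two clusters, separated by arbitrarily deep gaps, of which it misclassifies nearly half whenever it attains its labels.

In the second part we show that the hypothesis is sharp. If the symmetrization has a corner, as the maximum and the minimum do, we construct a local scheme that is well-posed with finitely many labels and recovers smooth clusters from one label each once the gaps are deep enough. In both cases we determine which pairs of exponents, for the behavior at a label and for the dependence on the density, can occur.
\end{abstract}

\maketitle

\section{Introduction}

In many classification problems data are plentiful and labels are scarce. Semi-supervised learning tries to make up for the missing labels by using the shape of the data. Its usual justification is the \emph{cluster assumption}, by which the label should change in regions of low density \cite{CSZ}. In graph-based methods the data points are the vertices of a similarity graph, and the labels are extended by solving an equation on the graph.

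The classical choice is the graph Laplace equation \cite{ZGL}. With very few labels its solution degenerates into a constant with spikes \cite{NSZ}, and El Alaoui et al.~\cite{El} proposed the $p$-Laplacian as a remedy. For data in dimension $d$, the remedy works when $p>d$, under suitable conditions on the graph \cite{ST,C18}. This includes Lipschitz learning, the case $p=\infty$ \cite{C19,BCR}. We refer to \cite{CD} for a survey. On $\eps$-ball graphs, the influence of the data density $\rho$ fades as $p$ grows.

Flores, Calder and Lerman \cite{FCL} discovered that it does not fade on symmetrized $k$-NN graphs. Their consistency lemmas \cite[Section 2.4]{FCL} show that the game-theoretic graph $p$-Laplace equation has the continuum limit
\begin{equation}\label{eq:FCL}
\tfrac1p\Delta u+\left(1-\tfrac2p\right)\Delta_\infty u+\left(\tfrac1p-\tfrac1d\right)\nabla\log\rho\cdot\nabla u=0,
\end{equation}
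where $\Delta_\infty u=|\nabla u|^{-2}\nabla u^T\nabla^2u\,\nabla u$. The drift term survives at $p=\infty$. They also gave a convergence framework for arbitrary monotone and consistent graph equations.

The sign of the drift matters. If $\rho$ is constant and $p\neq d$, then $|x|^\gamma$ solves \eqref{eq:FCL} away from the origin. If $\rho$ and $u$ depend only on $x_1$, then $u'$ is proportional to $\rho^\theta$. The exponents are
\begin{equation}\label{eq:exponents}
\gamma=\frac{p-d}{p-1},\qquad \theta=\frac{\gamma}{d}.
\end{equation}
An isolated label can be attained only if $\gamma>0$, whereas the cluster assumption asks for $\theta<0$. No value of $p$ gives both. It is natural to ask whether some other monotone equation on the same graph does. We answer this question for a large class of equations, and find that the answer depends on how the graph is symmetrized.

Several earlier results are related. Alamgir and von Luxburg \cite{AvL} showed that shortest paths in unweighted $k$-NN graphs follow the metric $\rho^{2/d}dx^2$, and pointed out that they therefore prefer regions of low density. The same metric governs linear graph Laplacians on symmetrized $k$-NN graphs \cite{THJ,BS19,CGT}, for which the smoothness of the symmetrization affects the known convergence rates but not the limit \cite{TC}. Von Luxburg and Alamgir \cite{vLA} estimate the density from the asymmetry of neighborhoods in a directed $k$-NN graph, and Calder \cite{C19} obtains a drift of either sign by reweighting an $\eps$-ball graph. These works concern particular algorithms. Axiomatic descriptions of interpolation equations go back to Caselles, Morel and Sbert \cite{CMS}, and abstract monotone averages are studied in \cite{dTMP}, in both cases without a data density. We know of no earlier lower bound relating the attainment of labels to the density dependence over a general class of nonlinear schemes.

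\subsection{Main results and contributions}

Throughout, the data are $n$ independent samples from a smooth positive density on a flat torus of dimension $d\geq2$, and $\sqrt n\log n\leq k\ll n$. Up to a logarithm, this is the range of $k$ in which \cite{FCL} proves consistency on symmetrized graphs. Let $\eps_k(x)$ be the $k$-NN radius at $x$. We join $x$ and $y$ when the \emph{normalized distance}
\begin{equation}\label{eq:t}
t_{xy}=\frac{|x-y|}{M(\eps_k(x),\eps_k(y))}
\end{equation}
is at most one. The symmetrization $M$ is symmetric and homogeneous of degree one, lies between the minimum and the maximum, and satisfies
\begin{equation}\label{eq:M}
M(1,1+h)=1+\tfrac12h+\tfrac12\mu|h|+o(h)\qquad\text{as }h\to0.
\end{equation}
The maximum, used in \cite{FCL}, has $\mu=1$. The minimum, which gives the mutual $k$-NN graph, has $\mu=-1$. Differentiable means have $\mu=0$, and these include the geometric mean used in self-tuning graphs \cite{ZP}.

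A \emph{local scheme} is an equation at $x$ that depends only on the empirical distribution of the pairs $(t_{xy},u(y)-u(x))$ over the neighbors $y$. It must be monotone, invariant under affine changes of the label values, Lipschitz, and consistent with a nondegenerate limit on uniform data. It may depend on $n$. Definition \ref{def:scheme} gives the details.

\subsubsection{Continuum limits}
In Section \ref{sec:limits} we assume that $\mu=0$ or that the scheme is differentiable, and show that its limit on uniform data determines its limit for every density. The limiting equation is described by a single odd function of one variable (Theorem \ref{thm:consistency}).

\subsubsection{A lower bound}
In Section \ref{sec:lower} we prove an alternative under the same assumption (Theorem \ref{thm:lower}). Either the scheme cannot attain two isolated labels on uniform data, or there are two clusters with one label each such that solutions attaining the labels misclassify nearly half of each cluster. The gaps between the clusters can be made arbitrarily deep. The reason is that the scheme cannot tell an exponential tail of the density from the surroundings of a label. If it lets information out of a single point, then it lets information through the gap.

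\subsubsection{An algorithm that escapes the bound}
In Section \ref{sec:alg} we assume $\mu\neq0$, and construct a nondifferentiable local scheme whose solutions are asymptotically Lipschitz for any finite set of labels. It recovers smooth clusters from one labeled vertex each, with an error that vanishes as the gaps deepen (Theorem \ref{thm:alg}). We also find all possible pairs of exponents (Theorem \ref{thm:region}):
\[
\{\gamma\leq1,\ \theta=\gamma/d\}\quad\text{if }\mu=0,\qquad\qquad
\{\gamma\leq1,\ \theta\leq1/d\}\quad\text{if }\mu\neq0.
\]
In particular, Lipschitz learning has the least favorable density exponent of any local scheme.

\section{Continuum limits of local schemes}\label{sec:limits}

Consistency is usually proved by expanding a given operator. Here the operator is unknown, so we expand its input, the distribution of the neighbors, in the $\infty$-transportation distance.

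\subsection*{Notation}
\begin{itemize}
\item[$B_r$:] The open ball of radius $r$ about the origin of $\R^d$, with $B=B_1$.
\item[$Z$:] A uniform random point of $B$, written $Z=(Z_1,Z')$.
\item[$\eps$:] The length scale $\eps=\eps_n=(k/(n|B|))^{1/d}$.
\item[$b$:] The vector field $\frac1d\nabla\log\rho$.
\item[$Q_{\alpha,\beta}$:] The quadratic form $Q_{\alpha,\beta}(z)=\frac12(\alpha z_1^2+\beta|z'|^2)$.
\end{itemize}

\subsection{Graph construction}

We fix $d\geq2$, the symmetrization $M$, and a sequence $k=k_n$ with $k\geq\sqrt n\log n$ and $k/n\to0$. Let $\Omega=\prod_{i=1}^d\R/\ell_i\Z$. We identify functions and sets on $\Omega$ with their periodic lifts to $\R^d$ when convenient. Let $\X_n$ consist of the first $n$ terms of an i.i.d.\ sequence with smooth positive density $\rho$ on $\Omega$. Let $\eps_k(x)$ be the radius of the smallest closed ball about $x$ containing $k$ points of $\X_n$. The neighborhood of $x\in\X_n$ is $N(x)=\{y\in\X_n:t_{xy}\leq1\}$, and it includes $x$.

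We use two results of Garc\'ia Trillos and Slep\v{c}ev.

\begin{proposition}[{\cite[Theorems 1.1 and 1.2]{GTS}}]\label{prop:GTS}
\textup{(a)} Almost surely there are maps $\Pi_n:\Omega\to\X_n$ pushing $\rho\,dx$ to the uniform measure on $\X_n$, with $\|\Pi_n-\mathrm{Id}\|_\infty=O(n^{-1/d}(\log n)^{c})$. Here $c=3/4$ if $d=2$, and $c=1/d$ if $d\geq3$.

\textup{(b)} Two probability densities $\rho_1,\rho_2$ on $B$ with values in $[1/A,A]$ admit a coupling in which the two points are at distance at most $C(A,d)\|\rho_1-\rho_2\|_\infty$.
\end{proposition}

By our choice of $k$, almost surely
\begin{equation}\label{eq:transport}
\|\Pi_n-\mathrm{Id}\|_\infty=o(\eps^2).
\end{equation}
We assume \eqref{eq:transport} from now on and use nothing else about the sample. Our results thus hold almost surely for each density.

\subsection{Local schemes}

Let $T_n(t,a)$ be a real number assigned to each pair of bounded real random variables, depending only on their joint law. It defines a graph operator by
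\begin{equation}\label{eq:L}
L_nu(x)=T_n\big(t_{xY},\,u(Y)-u(x)\big),\qquad Y\text{ uniform on }N(x).
\end{equation}

\begin{definition}\label{def:scheme}
The sequence $(T_n)$ is a \emph{local scheme} if the following hold, with constants $C,c>0$ independent of $n$.
\begin{enumerate}
\item[(S1)] If $a\leq\tilde a$, then $T_n(t,a)\leq T_n(t,\tilde a)$.
\item[(S2)] $T_n(t,sa)=sT_n(t,a)$ for all $s\in\R$.
\item[(S3)] $|T_n(t,a)-T_n(\tilde t,\tilde a)|\leq C(\|t-\tilde t\|_\infty+\|a-\tilde a\|_\infty)$ whenever, on a common probability space, both pairs are uniformly within $c$ of $(|Z|,Z_1)$.
\item[(S4)] The limit
\[
G(\alpha,\beta)=\lim_{n\to\infty}\eps^{-1}T_n\big(|Z|,\,Z_1+\eps Q_{\alpha,\beta}(Z)\big)
\]
exists for all $\alpha,\beta\in\R$, and $G(\alpha+s,\beta)\geq G(\alpha,\beta)+cs$ for $s\geq0$.
\end{enumerate}
The scheme is \emph{differentiable} if
\[
DT(e,f)=\lim_{n\to\infty}\eps^{-1}T_n\big(|Z|+\eps e(Z),\,Z_1+\eps f(Z)\big)
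\]
exists for all $e,f\in C(\overline B)$ and is linear in $(e,f)$.
\end{definition}

Condition (S1) is the monotonicity of \cite[Section 2.5]{FCL}. Condition (S4) will turn out to be consistency on uniform data, with strict ellipticity in the direction of the gradient.

Since $-Z$ has the law of $Z$, (S2) shows that $G$ is odd, and that
\begin{equation}\label{eq:parity}
T_n\big(|Z|+\eps e(Z),\,Z_1+\eps f(Z)\big)=0\qquad\text{if $e$ is even and $f$ is odd.}
\end{equation}
By (S1) and (S3), $G$ is nondecreasing in both variables and Lipschitz. By (S4) there is therefore a unique odd, nondecreasing, Lipschitz function $K:\R\to\R$ such that
\begin{equation}\label{eq:K}
G(\alpha,\beta)\text{ has the sign of }\alpha+K(\beta).
\end{equation}

\begin{remark}\label{rem:examples}
Let $\eta$ be a kernel as in \cite{FCL}. It is smooth and nonincreasing, it vanishes beyond $1$, it has $\int_B\eta(|z|)\,dz=1$, and $r\eta(r)$ has a unique maximizer $r_0\in(0,1)$. Extend $\eta$ to a nonnegative $C^1$ function on $\R$, and set $\sigma_\eta=\int_Bz_1^2\eta(|z|)\,dz$. For $2\leq p\leq\infty$, the game-theoretic $p$-Laplacian is $\eps^{-2}L_n$ with
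\[
T(t,a)=\frac{2}{p\sigma_\eta}\frac{\E[\eta(t)a]}{\E[\eta(t)]}+\frac{1-2/p}{r_0^2\eta(r_0)}\big(\sup\eta(t)a+\inf\eta(t)a\big).
\]
Here $\sup$ and $\inf$ are essential, and $0/0=0$. Since $\eta(|z|)z_1$ has a unique maximizer and a unique minimizer, this is a differentiable local scheme. It has $G=(1-\frac1p)\alpha+\frac{d-1}{p}\beta$. For $2\leq p<\infty$, the variational $p$-Laplace equation is obtained by letting $T(t,a)$ be the minimizer of $s\mapsto\E[\eta(t)|a-s|^p]$, or $0$ if $\E[\eta(t)]=0$. By the implicit function theorem it is also a differentiable local scheme. In both cases $K(\beta)=\frac{d-1}{p-1}\beta$.
\end{remark}

\subsection{Consistency on symmetrized graphs}

For a $C^2$ function $\phi$ with $\nabla\phi\neq0$, put $\nu=\nabla\phi/|\nabla\phi|$ and
\begin{equation}\label{eq:ab}
\alpha[\phi]=\rho^{-1/d}\left(\frac{\Delta_\infty\phi}{|\nabla\phi|}-b\cdot\nu\right),\qquad
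\beta[\phi]=\rho^{-1/d}\left(\frac{\Delta\phi-\Delta_\infty\phi}{(d-1)|\nabla\phi|}+b\cdot\nu\right).
\end{equation}
All statements about points $x_n\to x$ also apply along subsequences.

\begin{theorem}[Consistency of local schemes]\label{thm:consistency}
Let $(T_n)$ be a local scheme, let $\phi$ be $C^2$ near $x$ with $\nabla\phi(x)\neq0$, and let $\X_n\ni x_n\to x$. Suppose that $\mu=0$, or that the scheme is differentiable, or that $\nabla\rho(x)=0$. Then
\[
\lim_{n\to\infty}\eps^{-2}L_n\phi(x_n)=\rho^{-1/d}|\nabla\phi|\,G\big(\alpha[\phi],\beta[\phi]\big),
\]
with the right side evaluated at $x$.
\end{theorem}

\begin{remark}
The continuum equation is thus $\alpha[u]+K(\beta[u])=0$. The quantity $\beta[u]$ is the mean curvature of the level sets of $u$ in the metric $\rho^{2/d}dx^2$. When $K$ is linear, the equation is \eqref{eq:FCL} for some $p\in(1,\infty]$. Hence differentiable schemes produce no equations other than \eqref{eq:FCL}.
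\end{remark}

We begin the proof with a coupling lemma that tolerates a thin boundary layer.

\begin{lemma}\label{lem:coupling}
Let $0<\omega<1/2$. Suppose two probability densities are proportional to functions $f_1,f_2:\R^d\to[0,2]$ that vanish outside $B_{1+\omega}$. If $f_1,f_2\geq1/2$ and $|f_1-f_2|\leq\omega$ on $B_{1-\omega}$, then the two laws can be coupled at distance at most $C(d)\omega$.
\end{lemma}

\begin{proof}
Fix $i$ and a unit vector $v$. Let $m(r)=\int_0^rf_i(sv)s^{d-1}\,ds$ and $c_i(v)=m(1+\omega)/m(1-\omega)=1+O(\omega)$. Move the point $rv$ to $r'v$, where $r'\in[0,1-\omega]$ solves $c_i(v)m(r')=m(r)$. With $r_*=\min\{r,1-\omega\}$ we have $m(r_*)/c_i(v)\leq m(r')\leq m(r_*)$. Since $(\log m)'\geq d/4$ on $(0,1-\omega)$, it follows that $|r'-r|=O(\omega)$.

The resulting law is supported on $B_{1-\omega}$, with density proportional to $c_i(z/|z|)f_i(z)$. After normalization these two densities differ by $O(\omega)$, and we apply Proposition \ref{prop:GTS}(b) after rescaling.
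\end{proof}

We apply the lemma to perturbations of $Z$. Let $U\in C^1(\overline B;\R^d)$ be tangent to $\partial B$ and have Lipschitz divergence. For small $h$, the map $z\mapsto z+hU(z)$ is injective, has Jacobian $1+h\Div U+O(h^2)$, and sends $\partial B$ into the shell $1\leq|z|\leq1+O(h^2)$. So the density of $Z+hU(Z)$ is proportional to a function that is at most $2$, vanishes outside $B_{1+O(h^2)}$, and equals
\begin{equation}\label{eq:flow}
1-h\Div U+O(h^2)\qquad\text{on }B.
\end{equation}

The next lemma describes everything that a local scheme can see. It holds for all $\mu$.

\begin{lemma}\label{lem:neighborhood}
Let $\phi$ be $C^2$ near $x$ with $\nabla\phi(x)\neq0$, let $\X_n\ni x_n\to x$, and put $s=\eps\rho(x_n)^{-1/d}$. A uniform point $Y$ of $N(x_n)$ can be coupled with $Z$ so that, with uniform errors,
\begin{align*}
t_{x_nY}&=|Z|+\eps\mu\fe(Z)+o(\eps),\\
\frac{\phi(Y)-\phi(x_n)}{s|\nabla\phi(x_n)|}&=Z_1+\eps\left(\tfrac12Z^THZ+\mu\fo(Z)\right)+o(\eps).
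\end{align*}
Here $H$ is the matrix of
\begin{equation}\label{eq:H}
\rho^{-1/d}\left(\frac{\nabla^2\phi}{|\nabla\phi|}-b\otimes\nu-\nu\otimes b+(b\cdot\nu)I\right)
\end{equation}
at $x$, in an orthonormal basis whose first vector is $\nu$. The functions $\fe,\fo\in C(\overline B)$ are even and odd, respectively, and they vanish if $b(x)=0$. Moreover,
\begin{equation}\label{eq:mean}
\E\fe(Z)=c_d\,\rho(x)^{-1/d}|b(x)|,\qquad c_d=\tfrac{d+1}{2}\Cov(|Z|,|Z_1|)>0.
\end{equation}
\end{lemma}

\begin{proof}
Until the last step, $b$, $\nu$ and the derivatives of $\phi$ are evaluated at $x_n$.

1. The ball about $y$ with $\rho$-mass $k/n$ has radius $\eps\rho(y)^{-1/d}(1+O(\eps^2))$. This radius differs from $\eps_k(y)$ by at most $\|\Pi_n-\mathrm{Id}\|_\infty$. Thus $\eps_k(y)=\eps\rho(y)^{-1/d}(1+o(\eps))$ uniformly in $y$, and all edges have length $O(\eps)$. For $y=x_n+s\zeta$ with $\zeta$ bounded, \eqref{eq:M} gives
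\[
M(\eps_k(x_n),\eps_k(y))=s\big(1+sm(\zeta)+o(\eps)\big),\qquad m(\zeta)=\tfrac12\big(\mu|b\cdot\zeta|-b\cdot\zeta\big).
\]
Introduce the coordinate $z=z(y)=\zeta(1-sm(\zeta))$. The change of variables is bi-Lipschitz on bounded sets for large $n$, and
\begin{equation}\label{eq:coords}
t_{x_ny}=|z|+o(\eps),\qquad \zeta=z(1+sm(z))+O(\eps^2).
\end{equation}
As $m$ is positively homogeneous of degree one, the Jacobian of $z\mapsto\zeta$ is $1+s(d+1)m(z)+O(\eps^2)$ almost everywhere.

2. Let $\tilde Y$ have density proportional to $\rho$ on $\Pi_n^{-1}(N(x_n))$. Then $Y=\Pi_n(\tilde Y)$ is uniform on $N(x_n)$, and $z(Y)=z(\tilde Y)+o(\eps)$ by \eqref{eq:transport}. By \eqref{eq:coords}, $z(\tilde Y)$ ranges over a set lying between $B_{1-o(\eps)}$ and $B_{1+o(\eps)}$. Since $\rho(y)=\rho(x_n)(1+sd\,b\cdot z+O(\eps^2))$, its density on that set is proportional to
\begin{equation}\label{eq:density}
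1+s\left(\tfrac{d-1}{2}\,b\cdot z+\mu\tfrac{d+1}{2}\big(|b\cdot z|-\E|b\cdot Z|\big)\right)+O(\eps^2).
\end{equation}

3. We produce the same density by moving $Z$. The field
\[
U_0(z)=\tfrac12\big(|z|^2b-(b\cdot z)z\big)
\]
satisfies $U_0\cdot z=0$ and $-\Div U_0=\frac{d-1}{2}b\cdot z$. Let $W=\nabla v$, where
\[
-\Delta v=\tfrac{d+1}{2}\big(|b\cdot z|-\E|b\cdot Z|\big)\ \text{ in }B,\qquad \nabla v\cdot z=0\ \text{ on }\partial B.
\]
The right side is Lipschitz and even, and has mean zero. By uniqueness and the Schauder estimates, $W$ is odd, belongs to $C^1(\overline B)$, and depends continuously on $b$ in that space. By \eqref{eq:flow}, \eqref{eq:density} and Lemma \ref{lem:coupling}, there is a coupling with
\[
z(Y)=Z+s(U_0+\mu W)(Z)+o(\eps).
\]

4. Both fields are $O(|z|)$, so \eqref{eq:coords} gives
\[
t_{x_nY}=|Z|+s\mu W(Z)\cdot Z/|Z|+o(\eps).
\]
Taylor's formula and \eqref{eq:coords} give
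\[
\frac{\phi(Y)-\phi(x_n)}{s|\nabla\phi|}=\nu\cdot Z+s\left(\frac{Z^T\nabla^2\phi\,Z}{2|\nabla\phi|}+\nu\cdot(U_0+\mu W)(Z)+m(Z)\,\nu\cdot Z\right)+o(\eps).
\]
The even part of the bracket is
\[
\frac{Z^T\nabla^2\phi\,Z}{2|\nabla\phi|}+\tfrac12(b\cdot\nu)|Z|^2-(b\cdot Z)(\nu\cdot Z),
\]
which matches \eqref{eq:H}. The odd part is $\mu\big(\nu\cdot W(Z)+\frac12|b\cdot Z|\,\nu\cdot Z\big)$.

Now replace $Z$ by $R_nZ$, where $R_n$ is a convergent sequence of orthogonal matrices with $R_ne_1=\nu$. The coefficients of $\eps$ converge uniformly on $\overline B$, so we may replace them by their limits. This proves the expansions. Finally, integration by parts gives
\[
\E\big[W(Z)\cdot Z/|Z|\big]=-\E\big[|Z|\Div W(Z)\big]=c_d|b|.
\]
We have $c_d>0$ because $|Z|$ and $|Z_1|/|Z|$ are independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Write $\alpha,\beta$ for the values \eqref{eq:ab} at $x$. By \eqref{eq:H}, $H_{11}=\alpha$ and $\tr H-H_{11}=(d-1)\beta$. Hence
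\[
\tfrac12z^THz=Q_{\alpha,\beta}(z)+l(z)\cdot z',\qquad l(z)=z_1w+Az',
\]
for a vector $w\in\R^{d-1}$ and a matrix $A$ with $\tr A=0$. The field $U=(l\cdot z',-z_1l)$ has $U\cdot z=0$ and $\Div U=w\cdot z'$. For $\tilde Z=Z+\eps U(Z)$ we have
\[
\big(|Z|,\,Z_1+\tfrac\eps2Z^THZ\big)=\big(|\tilde Z|,\,\tilde Z_1+\eps Q_{\alpha,\beta}(\tilde Z)\big)+O(\eps^2).
\]
Multiplying $\tilde Z'$ by an independent random sign does not change the pair on the right, and it cancels the term $\eps w\cdot z'$ in the density \eqref{eq:flow}. By Lemma \ref{lem:coupling}, the resulting point can be coupled with a uniform point of $B$ at distance $O(\eps^2)$. So (S3) and (S4) give
\begin{equation}\label{eq:reduced}
\lim_{n\to\infty}\eps^{-1}T_n\big(|Z|,\,Z_1+\tfrac\eps2Z^THZ\big)=G(\alpha,\beta).
\end{equation}

If $\mu=0$ or $b(x)=0$, the theorem follows from Lemma \ref{lem:neighborhood}, (S2), (S3) and \eqref{eq:reduced}. If the scheme is differentiable, the remaining terms add $\mu DT(\fe,\fo)$ to the limit in \eqref{eq:reduced}. This is zero by \eqref{eq:parity}.
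\end{proof}

\section{A lower bound for learning with few labels}\label{sec:lower}

\subsection{The learning problem}

Let $\mO\subset\Omega$ be finite and nonempty, and let $g:\mO\to[-1,1]$. For each $x\in\mO$, the vertex of $\X_n$ nearest to $x$ receives the label $g(x)$. A \emph{solution} is a function $u_n:\X_n\to[-1,1]$ that takes these values and satisfies $L_nu_n=0$ at all other vertices. We do not assume that solutions are unique. For a sequence of solutions, let
\[
\ub(x)=\limsup_{n\to\infty,\ \X_n\ni y\to x}u_n(y),\qquad \ul(x)=\liminf_{n\to\infty,\ \X_n\ni y\to x}u_n(y).
\]
These functions are upper and lower semicontinuous, respectively. The sequence \emph{attains the labels} if $\ub=\ul=g$ on $\mO$.

\begin{definition}
A scheme is \emph{well-posed with finitely many labels} if, for all $\Omega$, $\rho$, $\mO$ and $g$, solutions exist for large $n$ and every sequence of solutions attains the labels.
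\end{definition}

\begin{definition}\label{def:cluster}
A \emph{cluster model} on a torus $\Omega$ consists of the following.
\begin{enumerate}
\item Disjoint sets $\mathcal C_1,\dots,\mathcal C_J$, each the closure of a connected open set with smooth boundary.
\item Exactly one point of $\mO$ in the interior of each $\mathcal C_j$, with label $g_j$, and no other labels.
\item Densities $\rho_\lambda\propto\rho_0e^{-V_\lambda}$ for $\lambda\geq1$. Here $\rho_0>0$ and $V_\lambda\geq0$ are smooth, $V_\lambda=0$ on the clusters, and
\begin{equation}\label{eq:gap}
\nabla V_\lambda\cdot\nabla\dist(\cdot,\mathcal C_j)\geq\lambda\,\chi(\dist(\cdot,\mathcal C_j))\qquad\text{where }0<\dist(\cdot,\mathcal C_j)\leq s_0.
\end{equation}
The number $s_0>0$ is fixed and small enough that the distance is smooth there. The function $\chi$ is fixed and continuous, zero on $(-\infty,0]$, and positive on $(0,s_0]$.
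\end{enumerate}
A scheme \emph{separates clusters} if for every cluster model there are numbers $\omega_\lambda$, tending to zero as $\lambda\to\infty$, such that every sequence of solutions for $\rho_\lambda$ satisfies
\[
\limsup_{n\to\infty}\max_j\max_{\X_n\cap\mathcal C_j}|u_n-g_j|\leq\omega_\lambda.
\]
\end{definition}

The alternative below is decided by the number
\begin{equation}\label{eq:I}
I=\int_0^1\exp\left(\int_r^1K(1/s)\,ds\right)dr\in(0,\infty].
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $(T_n)$ be a local scheme, and suppose that $\mu=0$ or that the scheme is differentiable.
\begin{enumerate}
\item[(i)] If $I=\infty$, then for uniform data with two labels $\pm1$, no sequence of solutions attains the labels.
\item[(ii)] If $I<\infty$, then for every $\delta>0$ there is a cluster model, with two clusters $\mathcal C_\pm$ labeled $\pm1$, that has the following property. For every $\lambda\geq1$ and every sequence of solutions attaining the labels,
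\[
\liminf_{n\to\infty}\frac{\#\{x\in\X_n\cap\mathcal C_\pm:\ \pm u_n(x)<0\}}{\#(\X_n\cap\mathcal C_\pm)}\geq\frac12-\delta.
\]
\end{enumerate}
In particular, the scheme cannot both be well-posed with finitely many labels and separate clusters.
\end{theorem}

\begin{remark}
For the $p$-Laplacians of Remark \ref{rem:examples}, $I<\infty$ exactly when $p>d$. So (ii) applies to Lipschitz learning on the graph of \cite[Section 2.4]{FCL}. The proof is unchanged if each label is given to a set of vertices shrinking to the labeled point, as in the improved model of \cite{ST}.
\end{remark}

\subsection{Discrete to continuum comparison}

We need only comparison with explicit barriers, which follows from the argument of Barles and Souganidis \cite{BS}.

\begin{lemma}\label{lem:comparison}
Let $\mathcal E\phi=\alpha[\phi]+\mathcal K(x,\beta[\phi])$ for some function $\mathcal K$. Suppose that $\lim\eps^{-2}L_n\phi(x_n)$ exists and has the sign of $\mathcal E\phi(x)$ whenever $\phi$ is $C^2$ near $x$, $\nabla\phi(x)\neq0$ and $\X_n\ni x_n\to x$. Let $D$ be an open subset of $\Omega$, or a bounded open subset of $\R^d$. Let $\phi$ be $C^2$ near $\overline D$, with $\nabla\phi\neq0$ and $\mathcal E\phi\leq0$ on $\overline D$. If $\ub\leq\phi$ on $\partial D\cup(D\cap\mO)$, then $\ub\leq\phi$ in $D$.
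\end{lemma}

\begin{proof}
For small $h>0$, replacing $\phi$ by $\phi+h(\max_{\overline D}\phi^2-\phi^2)$ lowers $\alpha[\phi]$ strictly and leaves $\beta[\phi]$ unchanged. Since we may let $h\to0$ at the end, we can assume $\mathcal E\phi<0$.

If the conclusion fails, then along a subsequence the maximum of $u_n-\phi$ over $\X_n\cap\overline D$ exceeds a positive constant, and it is attained at points $x_n\to x$. Then $\ub(x)>\phi(x)$, so $x\in D\setminus\mO$. For large $n$ the vertex $x_n$ is unlabeled and $N(x_n)\subset D$. Now (S1) gives $0=L_nu_n(x_n)\leq L_n\phi(x_n)<0$, a contradiction.
\end{proof}

By (S2), $-u_n$ is a solution for the labels $-g$, so the lemma also gives lower bounds on $\ul$. In this section we apply it with $\mathcal K=K$, as Theorem \ref{thm:consistency} and \eqref{eq:K} allow.

There are two families of exact solutions of $\mathcal E\phi=0$. First let $\rho$ be constant, and put $r=\rho^{1/d}|x-x_0|$. An increasing function $\Phi(r)$ has $\alpha=\Phi_{rr}/\Phi_r$ and $\beta=1/r$. It is a solution when
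\begin{equation}\label{eq:radial}
\Phi_{rr}=-K(1/r)\,\Phi_r.
\end{equation}
We take $\Phi_r=\exp\int_r^1K(1/s)\,ds$, so that $\Phi(1)-\Phi(0+)=I$.

Second, let $\rho^{1/d}=q(x_1)$, and put $r=\int q\,dx_1$. An increasing function $\Theta(r)$ has $\alpha=\Theta_{rr}/\Theta_r$ and $\beta=q'/q^2$, where $q'=dq/dx_1$. It is a solution when
\begin{equation}\label{eq:layered}
\Theta_{rr}=-K(q'/q^2)\,\Theta_r.
\end{equation}
Since $K$ is odd, nonconstant affine functions of $\Phi$ and of $\Theta$ are solutions too.

For an exponential tail $q=e^{\lambda x_1}$ we may take $r=q/\lambda$, and then $q'/q^2=1/r$. Thus \eqref{eq:radial} and \eqref{eq:layered} are the same equation. The proof of part (ii) uses a smooth periodic version of this tail.

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}\textup{(i)}]
Suppose that the labels $g(x_\pm)=\pm1$ are attained. The set $S=\{\ub<1\}$ is open and contains $x_-$. We claim that it is relatively closed in $\Omega\setminus\{x_+\}$.

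Let $x\in\partial S\setminus\mO$. Choose $x_0\in S$ close to $x$, and radii $r_1<|x-x_0|<r_2$, so that the closed ball of radius $r_2$ about $x_0$ avoids $\mO$ and the one of radius $r_1$ lies in $S$. On the smaller ball, $\ub$ is at most some number less than $1$. Compare $\ub$ on the annulus with the radial solution equal to that number on the inner sphere and to $1$ on the outer sphere. This gives $\ub(x)<1$, which proves the claim. Since $\Omega\setminus\{x_+\}$ is connected, $\ub<1$ on all of it.

Fix a small $R$, and let $m<1$ be the maximum of $\ub$ on $|x-x_+|=R$. Compare $\ub$ with the radial solution equal to $1$ at radius $r_1$ and to $m$ at radius $R$. As $\Phi(0+)=-\infty$, this solution tends pointwise to $m$ when $r_1\to0$. Hence $\ul\leq\ub\leq m$ on the punctured ball. This contradicts $\ul(x_+)=1$, because $\ul$ is lower semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}\textup{(ii)}]
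Normalize $\Phi(0)=0$, so that $\Phi(1)=I$.

1. We construct the model. Let $\ell\geq2$ be large, let $P=\ell+1$, and define $w$ by $2Pw^{d-1}=1$. On the torus $\Omega=(\R/2P\Z)\times(\R/w\Z)^{d-1}$, which has volume one, take
\[
\mathcal C_+=\{0\leq x_1\leq\ell\},\qquad \mathcal C_-=\mathcal C_++Pe_1,\qquad x_+=e_1,\qquad x_-=(1+P)e_1,
\]
with $g(x_\pm)=\pm1$. Fix a smooth even function $\psi$ that is nonincreasing on $[0,\infty)$, equal to $1$ on $[0,\frac14]$, and positive exactly on $(-\frac12,\frac12)$, with $\psi=0$ elsewhere. Let $\rho_\lambda=q^d$. On the clusters $q$ is a constant $q_*$. At signed distance $y\in[-\frac12,\frac12]$ from the middle of either gap, it is
\[
q(y)=q_*\exp\left(-\int_{|y|}^{1/2}\lambda\tanh(\lambda s)\psi(s)\,ds\right).
\]
This is smooth, and we choose $q_*$ to make the total mass one. The clusters fill at least half of $\Omega$, so $1\leq q_*\leq2$. Condition \eqref{eq:gap} holds with $s_0=\frac14$ and $\chi(s)=\tanh(\frac14)\psi(\frac12-s)$.

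2. We bound the growth of $\Theta$ across a gap, uniformly in $\lambda$. For $0<y\leq\frac12$ let $r(y)=\int_0^yq\leq1$. We have $q'=\lambda\tanh(\lambda y)\psi q$ and $q(y)\leq q(0)\cosh(\lambda y)$. Since $\psi$ is nonincreasing,
\begin{align*}
\lambda\psi(y)r(y)\leq\int_0^y\lambda\psi q\,ds
&=q(y)-q(0)+\int_0^y\lambda\big(1-\tanh(\lambda s)\big)\psi q\,ds\\
&\leq q(y)-q(0)+q(0)\int_0^\infty\lambda e^{-\lambda s}\,ds=q(y).
\end{align*}
It follows that $0\leq q'/q^2\leq1/r$ on this half of the gap.

Let $\Theta$ solve \eqref{eq:layered} with $\Theta_r=1$ on $\mathcal C_+$. As $q$ is even in $y$ and $K$ is odd, $\Theta_r$ is even in $y$. In particular it equals $1$ on $\mathcal C_-$. Since $K$ is nondecreasing and $K(0)=0$, for $y>0$ we have
\[
\Theta_r=\exp\int_{r(y)}^{r(1/2)}K(q'/q^2)\,dr\leq\exp\int_{r(y)}^1K(1/s)\,ds=\Phi_r(r(y)).
\]
So $\Theta$ grows by at most $2I$ across a gap. It grows by $q_*\ell$ across a cluster.

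Let $U$ be the affine function of $\Theta$ that equals $1$ at $x_1=1$ and $-1$ at $x_1=1+P$. Using $q_*\geq1$, we obtain
\begin{equation}\label{eq:U}
U\leq1-\frac{2(x_1-1)}{\ell+2I}\qquad\text{for }1\leq x_1\leq\ell.
\end{equation}

3. We show that each label controls its cross section. In $\R^d$, the closed unit ball about $x_-$ lies in the lift of $\mathcal C_-$, and $\ub=-1$ at every label in it. Apply Lemma \ref{lem:comparison} on $r_1<|x-x_-|<1$ to the function below, raised by an arbitrarily small constant. This is legitimate for small $r_1$ by upper semicontinuity, and gives
\[
\ub(x)\leq-1+2\,\frac{\Phi(q_*|x-x_-|)}{\Phi(q_*)}\qquad\text{for }|x-x_-|\leq1.
\]
Every point of $\{x_1=1+P\}$ is within $\sqrt d\,w/2$ of a lift of $x_-$. Thus, for large $\ell$, we have $\ub\leq-1+\delta_\ell$ on this cross section, where $\delta_\ell=2\Phi(\sqrt d\,w)/I$. Note that $\delta_\ell\to0$ as $\ell\to\infty$.

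4. Lemma \ref{lem:comparison} on the slab $1<x_1<1+P$ now gives $\ub\leq U+\delta_\ell$. By \eqref{eq:U},
\[
\ub<0\qquad\text{for }\ 1+(1+\delta_\ell)\left(\tfrac\ell2+I\right)<x_1\leq\ell.
\]
On compact subsets of this region, $u_n<0$ for large $n$. For large $\ell$, chosen independently of $\lambda$, the region fills more than a fraction $\frac12-\delta$ of $\mathcal C_+$. The density is constant on $\mathcal C_+$, so \eqref{eq:transport} gives the claim for this cluster. The same argument, applied to $-u_n$ and translated by $Pe_1$, handles $\mathcal C_-$.
\end{proof}

\section{An algorithm for symmetrizations with a corner}\label{sec:alg}

We now turn to $\mu\neq0$. By Lemma \ref{lem:neighborhood}, the mean normalized distance to the neighbors differs from $\E|Z|=\frac{d}{d+1}$ by an amount proportional to $\eps\tau$, to first order, where
\[
\tau=\rho^{-1/d}|b|.
\]
The density contributes at most $\tau$ to the curvature $\beta[\phi]$ in \eqref{eq:ab}, while near a label the curvature is unbounded. A scheme that knows $\tau$ can therefore treat gaps and labels differently.

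\subsection{Construction of the scheme}

For a random variable $a$, let $\med a$ be the midpoint of its interval of medians. For three numbers, let $\med\{\cdot,\cdot,\cdot\}$ be the middle one. Given $\kappa,\kappa'\geq0$, define
\[
A_\kappa(a)=\sup a+\inf a+2\kappa\,\tfrac{d+1}{d-1}\med a,\qquad
\sigma(t)=\frac{|\kappa'-\kappa|}{c_d|\mu|}\left|\E t-\frac{d}{d+1}\right|,
\]
with $c_d$ as in \eqref{eq:mean}. Our scheme, which is the same for all $n$, is
\begin{equation}\label{eq:new}
T(t,a)=\med\big\{A_{\kappa'}(a),\ \ A_\kappa(a)+\sigma(t)\inf a,\ \ A_\kappa(a)+\sigma(t)\sup a\big\}.
\end{equation}
Medians and midranges appear in the mean value formulas of \cite{HR,KMP}. When $\kappa=0$, the last two entries of \eqref{eq:new} are the operators of biased tug-of-war \cite{PPS}, with a bias read from the graph.

\begin{proposition}\label{prop:new}
Let $\mu\neq0$. Then \eqref{eq:new} is a local scheme. If $\phi$ is $C^2$ near $x$, $\nabla\phi(x)\neq0$ and $\X_n\ni x_n\to x$, then $\eps^{-2}L_n\phi(x_n)$ tends to the value at $x$ of $\rho^{-1/d}|\nabla\phi|\,\mathcal E\phi$, where
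\begin{equation}\label{eq:E}
\mathcal E\phi=\alpha[\phi]+\kappa\beta[\phi]+(\kappa'-\kappa)\med\{\beta[\phi],-\tau,\tau\}.
\end{equation}
\end{proposition}

\begin{proof}
The functionals $\sup$, $\inf$ and $\med$ are monotone and $1$-Lipschitz, and $\sigma$ is nonnegative and Lipschitz. This gives (S1) and (S3). Positive homogeneity is clear. Replacing $a$ by $-a$ negates all three entries of \eqref{eq:new} and exchanges the last two, which gives (S2).

Let $a=Z_1+\eps f(Z)$ with $f\in C(\overline B)$. Then
\[
\sup a=1+\eps f(e_1)+o(\eps),\qquad \inf a=-1+\eps f(-e_1)+o(\eps).
\]
Let $\langle f\rangle$ be the average of $f$ over $B\cap\{z_1=0\}$, and let $c>0$ be the density of $Z_1$ at zero. By uniform continuity, $\mathbb P(a\leq\eps s)=\frac12+c\eps(s-\langle f\rangle)+o(\eps)$ for each $s\in\R$. So $\med a=\eps\langle f\rangle+o(\eps)$.

For $f=\frac12z^THz+\mu\fo$ we have $f(e_1)+f(-e_1)=\alpha$ and $\langle f\rangle=\frac{d-1}{2(d+1)}\beta$, where $\alpha=H_{11}$ and $(d-1)\beta=\tr H-H_{11}$. Therefore
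\begin{equation}\label{eq:A}
\eps^{-1}A_\kappa(a)\to\alpha+\kappa\beta.
\end{equation}
Since $\sigma(|Z|)=0$, condition (S4) holds with $G=\alpha+\kappa\beta$. For the pair in Lemma \ref{lem:neighborhood} we have $\eps^{-1}\sigma(t)\to|\kappa'-\kappa|\tau$. Hence $\eps^{-1}T$ tends to the middle one of the numbers $\alpha+\kappa'\beta$ and $\alpha+\kappa\beta\pm|\kappa'-\kappa|\tau$, which is \eqref{eq:E}.
\end{proof}

\subsection{Well-posedness and recovery of clusters}

\begin{theorem}[Recovery from single labels]\label{thm:alg}
Let $\mu\neq0$, and consider \eqref{eq:new} with $\kappa=0$ and $\kappa'>1$.
\begin{enumerate}
\item[(i)] The scheme is well-posed with finitely many labels. For all $\Omega$, $\rho$ and $\mO$ there is a constant $C$ such that, for large $n$, every solution satisfies
\[
|u_n(x)-u_n(y)|\leq C(|x-y|+\eps)\qquad\text{for all }x,y\in\X_n.
\]
\item[(ii)] The scheme separates clusters. In every cluster model one can take $\omega_\lambda=Ce^{-c\lambda}$, with $C,c>0$ independent of $\lambda$.
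\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(i)}]
Hold the labeled values fixed. By Brouwer's theorem, the map $u\mapsto\med\{u+L_nu,-1,1\}$ on the unlabeled values has a fixed point. Where $|u|<1$ we have $L_nu=0$. Where $u=1$, the fixed point equation gives $L_nu\geq0$, and monotonicity gives $L_nu\leq0$. The case $u=-1$ is symmetric, so solutions exist.

For a solution $u_n$, let $S^\pm(x)=\max_{y\in N(x)}\pm(u_n(y)-u_n(x))\geq0$. By Lemma \ref{lem:neighborhood} and the compactness of $\Omega$, we have $\sigma\leq C\eps$ at all vertices for large $n$. The middle one of three numbers lies between any two of them. So at each unlabeled vertex
\[
S^+-S^--\sigma S^-\leq0\leq S^+-S^-+\sigma S^+,
\]
and hence $S^\pm\geq S^\mp/(1+C\eps)$.

Consider an edge with $u_n(y)-u_n(x)=h>0$. Extend it upward from $y$ by moving repeatedly to a neighbor of largest value, and downward from $x$ in the same way. Stop each extension at a labeled vertex or after $N=\lfloor c/\eps\rfloor$ steps. Since the graph is symmetric, the $i$th step in either direction changes $u_n$ by at least $h(1+C\eps)^{-i}$.

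The two ends of the path have different values, and edges have length $O(\eps)$. If $c$ is small compared with the distances between points of $\mO$, the ends cannot both be labeled. One extension thus has $N$ steps, so $2\geq Nh(1+C\eps)^{-N}$ and $h\leq C'\eps$.

Vertices closer than a small multiple of $\eps$ are neighbors. By \eqref{eq:transport}, any $x,y\in\X_n$ are therefore joined by a path with $O(1+|x-y|/\eps)$ edges. This proves the estimate, and the estimate implies that the labels are attained.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
By (i), $\ub$ is continuous and equals $g$ on $\mO$. Fix $j$, and let $m=\max_{\mathcal C_j}\ub-g_j$. By symmetry it suffices to prove $m\leq Ce^{-c\lambda}$, and we may assume $m>0$. Let $s(x)$ be the signed distance to $\partial\mathcal C_j$, negative inside. Decrease $s_0$ so that $s$ is smooth near the collar $\{|s|\leq s_0\}$ and the collar contains no label. We use Lemma \ref{lem:comparison} with the operator \eqref{eq:E}. All constants below are independent of $\lambda$.

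1. We first show that
\begin{equation}\label{eq:decay}
\ub\leq g_j+(1-c_0)m\qquad\text{on }\{s\leq-s_0\}
\end{equation}
for some $c_0\in(0,1)$. On $\mathcal C_j$ the field $b=\frac1d\nabla\log\rho_0$ does not depend on $\lambda$. Choose $C_1>(1+\kappa')\max_{\mathcal C_j}|b|$, and let $F_0(r)=1-e^{-C_1r}$. The exponential cone $\phi=F_0(|x-x_0|)$, as in \cite{PPS}, satisfies
\[
\rho^{1/d}\mathcal E\phi\leq-C_1+(1+\kappa')|b|<0
\]
in $\mathcal C_j$, away from $x_0$.

Suppose that the closed ball of radius $2r$ about $x_0$ lies in $\mathcal C_j$, and that $\ub(x_0)\leq g_j+m-m'$ with $0<m'\leq m$. The function
\[
g_j+m-m'+m'\,\frac{F_0(|x-x_0|)}{F_0(2r)}
\]
dominates $\ub$ at the center, on the boundary sphere, and at any label in the ball. Apply Lemma \ref{lem:comparison} on annuli with shrinking inner radius, using the continuity of $\ub$. We find that the function dominates $\ub$ in the whole ball. So $\ub\leq g_j+m-c_1m'$ for $|x-x_0|\leq r$, where $c_1=1-F_0(r)/F_0(2r)>0$.

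The interior of $\mathcal C_j$ is connected. Hence there are $r$ and $N$ such that every point of $\{s\leq-s_0\}$ can be reached from the label in $N$ such steps. Starting with $m'=m$ gives \eqref{eq:decay} with $c_0=c_1^N$.

2. In the collar, consider $\phi=F(s(x))$ with $F'>0$. Here $\nu=\nabla s$, and
\[
\rho^{1/d}\alpha[\phi]=\frac{F''}{F'}-b\cdot\nu,\qquad \rho^{1/d}\beta[\phi]=\frac{\Delta s}{d-1}+b\cdot\nu.
\]
Since $|b\cdot\nu|\leq|b|$, we have $\rho^{1/d}\med\{\beta[\phi],-\tau,\tau\}\leq b\cdot\nu+|\Delta s|$. With \eqref{eq:gap}, this gives
\[
\rho^{1/d}\mathcal E\phi\leq\frac{F''}{F'}+(\kappa'-1)\,b\cdot\nu+\kappa'|\Delta s|
\leq\frac{F''}{F'}-\frac{\kappa'-1}{d}\lambda\chi(s)+C_2.
\]
The right side vanishes if we take
\[
F(-s_0)=0,\qquad F'(s)=\exp\left(-C_2s+\frac{\kappa'-1}{d}\lambda\int_0^s\chi\right).
\]
By \eqref{eq:decay}, the bound $\ub\leq1\leq g_j+2$, and Lemma \ref{lem:comparison},
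\[
\ub\leq g_j+(1-c_0)m+2F(s)/F(s_0)\qquad\text{in the collar.}
\]
Maximizing over $\mathcal C_j$ yields $c_0m\leq2F(0)/F(s_0)$. The number $F(0)$ does not depend on $\lambda$, while $F(s_0)\geq ce^{c\lambda}$ because $\kappa'>1$. This completes the proof.
\end{proof}

Combining Theorems \ref{thm:lower} and \ref{thm:alg} gives the following.

\begin{corollary}
There is a local scheme that is well-posed with finitely many labels and separates clusters if and only if $\mu\neq0$. No such scheme is differentiable.
\end{corollary}

\subsection{The possible exponents}

We return to \eqref{eq:exponents}, and again allow any $\mu$. We say that a scheme has \emph{exponents} $(\gamma,\theta)$ if, at points where $\phi'\neq0$, the limit of $\eps^{-2}L_n\phi(x_n)$ exists and has
\begin{itemize}
\item the sign of $(r^{1-\gamma}\phi')'$, whenever $\rho$ is constant and $\phi$ is a $C^2$ function of $r=|x-x_0|>0$;
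\item the sign of $(\rho^{-\theta}\phi')'$, whenever $\rho$ and the $C^2$ function $\phi$ depend only on $x_1$.
\end{itemize}

\begin{theorem}[Exponents]\label{thm:region}
If $\mu=0$, the exponents of local schemes are exactly the pairs with $\gamma\leq1$ and $\theta=\gamma/d$. The same holds for differentiable local schemes and any $\mu$. If $\mu\neq0$, the exponents of local schemes are exactly the pairs with $\gamma\leq1$ and $\theta\leq1/d$.
\end{theorem}

\begin{proof}
Suppose that a scheme has exponents $(\gamma,\theta)$. For constant densities, Theorem \ref{thm:consistency} holds for every $\mu$. Comparing with \eqref{eq:radial} gives $K(\beta)=(1-\gamma)\beta$, so $\gamma\leq1$.

Let $\rho$ and $\phi$ depend only on $x_1$, and let $b_1$ be the first component of $b$. Then $H=\mathrm{diag}(\alpha,\beta,\dots,\beta)$ and $|\beta|=\tau$. For every $\kappa$,
\begin{equation}\label{eq:slab}
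\rho^{1/d}|\phi'|\,(\alpha+\kappa\beta)=\phi''-(1-\kappa)b_1\phi',
\qquad
\rho^\theta(\rho^{-\theta}\phi')'=\phi''-\theta d\,b_1\phi'.
\end{equation}
If $\mu=0$ or the scheme is differentiable, Theorem \ref{thm:consistency} and \eqref{eq:slab} with $\kappa=1-\gamma$ give $\theta=\gamma/d$. Conversely, the computation leading to \eqref{eq:A} shows that $T=A_{1-\gamma}$ is a differentiable local scheme with these exponents.

Now let $\mu\neq0$, and suppose that $\theta>1/d$. Choose $\rho$, $\phi$ and a point where $\phi'>0$ and $0<b_1<\phi''/\phi'<\theta d\,b_1$. By \eqref{eq:slab}, the limit of $\eps^{-2}L_n\phi(x_n)$ is negative. But $\alpha,\beta>0$ at this point, so $Z^THZ\geq0$. Lemma \ref{lem:neighborhood}, (S1)--(S3) and \eqref{eq:parity} then show that the limit is nonnegative. Hence $\theta\leq1/d$.

Finally, given $\gamma\leq1$ and $\theta\leq1/d$, take \eqref{eq:new} with $\kappa=1-\gamma$ and $\kappa'=1-\theta d$. The operator \eqref{eq:E} equals $\alpha+\kappa\beta$ when $\tau=0$, and $\alpha+\kappa'\beta$ when $|\beta|=\tau$. So this scheme has exponents $(\gamma,\theta)$.
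\end{proof}

\section{Conclusions}

The drift found in \cite{FCL} is shared by every differentiable local scheme on a symmetrized $k$-NN graph, and it opposes the cluster assumption whenever isolated labels can be attained. For a differentiable symmetrization, no local scheme is both well-posed with finitely many labels and able to separate clusters. For the maximum and the minimum, the corner in the symmetrization reveals the size of the density gradient, and this is enough to obtain both properties.

The lower bound does not cover directed graphs, weights that use unnormalized distances or the positions of the labels, equations that are not homogeneous in the label values, or equations that look beyond the immediate neighbors. Our proofs require $k\geq\sqrt n\log n$. We make no claim about the performance of \eqref{eq:new} for the small values of $k$ used in practice.

\end{document}
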